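# Real-time Targeted Influence Maximization on Smoothed Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Keyword-Based Targeted Influence Maximization (KB-TIM) query asks for $k$ seed users who best reach the audience of an advertisement. Indexes of reverse reachable (RR) sets answer it with ratio $1-1/e-\varepsilon$, but one RR set can contain most of the $n$ users. We show that a small random perturbation removes this obstacle in every directed independent cascade network. The perturbation adds about $\eta n$ random edges, or a background influence rate $\eta/n$ between all pairs, and scales all rates by a common random factor. With probability $1-2\delta$, the resulting network has an RR index of expected size $\tilde O(n/\eta)$ shared by all keywords. For any fixed query with $k$ above a polylogarithmic threshold, the index gives ratio $1-1/e-\varepsilon$ on the perturbed network with high probability, in expected time $\tilde O(kn/(\eta\cdot OPT))$ after reading the keywords. Here relevance scores lie in $[0,1]$, and $\tilde O$ hides powers of $\log n$, $1/\varepsilon$ and $1/\delta$. Under randomized SETH, sublinear times of this form are optimal up to $n^{o(1)}$ for background influence and polylogarithmic $k$, and unperturbed networks require time $n^{1-o(1)}$.

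The analysis rests on a theorem that needs no added edges. In every network, at all but a $\delta$ fraction of scaling factors, one fixed set of $O(\delta^{-1}\log^4 n)$ users reaches, with high probability, at least one eighth as many users as the best single seed chosen in hindsight.

## 1. INTRODUCTION

An advertising platform solves influence maximization (IM) many times on one network, each time for a different audience. Li, Zhang and Tan [13] formalized this as the KB-TIM query. They asked for real-time answers with a provable ratio, for arbitrary edge probabilities and many topics. Their index stores RR sets for each keyword and merges them when a query arrives.

The cost of such a query is the number of RR sets times their size. The number is small when the optimal spread $OPT$ is large, but the size is then often huge. Guo et al. [9] reduce it by fixing a few *sentinel* seeds and discarding the RR sets that contain one. Zhang [19] proved that $b$ random sentinels reduce the expected cost of a sample to $O((m+n)/b)$, where $m$ is the number of edges. The fastest general IM algorithms take $\tilde O(m+n)$ time [16, 19]. Even polynomial preprocessing cannot give truly sublinear time in the worst case (Section 7).

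We show that this worst case is fragile. After smoothing in the sense of Spielman and Teng [17], polylogarithmically many sentinels reduce the mean size of an RR set to $O(\log n)$ for constant smoothing parameters. No assumption is made on degrees, depth, symmetry or edge probabilities. Our contributions are as follows.

1. We prove that in every directed independent cascade network, outside a few short intervals of a common rate parameter, a fixed polylogarithmic set of users matches the largest single-seed cascade within a factor 8 with high probability (Theorem 2).
2. For smoothed networks and budgets above a polylogarithmic threshold, we give one RR index for all keywords, with size $\tilde O(n/\eta)$, query time $\tilde O(kn/(\eta\cdot OPT))$ and ratio $1-1/e-\varepsilon$ (Theorem 1). For constant $\eta$, this beats linear time by the spread per seed, $OPT/k$, up to polylogarithmic factors.
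3. For background influence, we show that the stored RR sets can be dropped. Preprocessing is then nearly linear. The query time gains a factor of the largest expected live in-degree, and the excluded rates may depend on the query (Theorem 4).
4. For background influence and polylogarithmic budgets, we prove a matching lower bound under randomized SETH (Theorem 5).

Section 2 gives the preliminaries and Section 3 defines smoothing. Section 4 proves the structural results. Sections 5 and 6 present the two query methods, and Section 7 the lower bound. Section 8 reviews related work and Section 9 concludes.

## 2. PRELIMINARY

### 2.1 The KB-TIM Query

Let $G=(V,E)$ be a directed network with $n$ users and $m$ explicitly stored edges. In the independent cascade (IC) model [12], each edge $e$ is *live* independently with probability $p(e)$. We put $p(e)=0$ for all other ordered pairs. The set of users reachable from $S$ along live edges, including $S$, is $I(S)$.

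A query $Q$ consists of keywords $Q.T$ and a budget $k$. As in [13], user $v$ has relevance $\phi(v,Q)=\sum_{w\in Q.T}tf_{w,v}\cdot idf_w\ge0$, and $\phi_Q=\sum_v\phi(v,Q)>0$. We write
$$I^Q(S)=\sum_{v\in I(S)}\phi(v,Q),\qquad OPT=\max_{|S|\le k}\mathbb E[I^Q(S)].$$
To state running times, we scale the relevances so that $\phi(v,Q)\le1$. Seeding the most relevant user shows that $OPT\ge\phi_Q/n$.

### 2.2 Weighted RR Sampling

The RR set $R_x$ of a root $x$ consists of the users who reach $x$ along live edges. If $x$ is drawn with probability $\phi(x,Q)/\phi_Q$, then by [13, Lemma 1]
$$f(S):=\Pr[R_x\cap S\ne\emptyset]=\mathbb E[I^Q(S)]/\phi_Q .$$
A root can be drawn by choosing a keyword and then a user from that keyword's list [13, Eqn. 7]. With alias tables as large as the profiles, this takes constant time after $O(|Q.T|)$ setup.

## 3. SMOOTHED TARGETED INFLUENCE MAXIMIZATION

### 3.1 Problem Definition

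DEFINITION 1 (Smoothing). *Let $\eta\in(0,1]$. First modify $G$ in one of two ways.*

- ***Random ties.*** *Each ordered pair independently receives, with probability $\eta/n$, an extra edge with influence probability $1/2$. These edges are drawn once and become part of the input.*
- ***Background influence.*** *Every ordered pair receives an implicit extra edge with influence probability $1-\exp(-\eta/n)$.*

*Then draw a virality $\lambda$ uniformly from $[1,2]$, and replace every influence probability $p$ by $1-(1-p)^\lambda$.*

All spreads, including $OPT$, refer to the smoothed network. We assume throughout that $n$ is sufficiently large and that $\varepsilon,\delta\in[1/n,1/2]$.

THEOREM 1. *There is $k_0=O(\varepsilon^{-1}\delta^{-1}\log^5n)$ such that, for every directed IC network and either kind of smoothing, the following holds with probability at least $1-2\delta$ over the smoothing.*

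*Algorithm 2 builds, in $\tilde O(n(m+n))$ expected time, an RR index of expected size $O(n\log^2n/(\eta\delta\varepsilon^3))$ that does not depend on the topics or profiles. For any profiles and any fixed query with $k\ge k_0$, Algorithm 3 returns a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-1/n$, in expected time*
$$O\!\left(|Q.T|+\frac{kn}{OPT}\cdot\frac{\log^2n}{\eta\,\delta\,\varepsilon^2}\right).$$
*The probability and expectations in this paragraph are over the coins of both algorithms.*

The algorithms need not know which edges are random ties. The change in virality can be made small: to draw $\lambda$ from $[1,1+\tau]$, apply the theorem with $\delta\tau$ in place of $\delta$.

### 3.2 A Common Form for the Two Models

Let $p_\lambda(e)$ be the probability that the ordered pair $e$ carries a live edge at virality $\lambda$. For random ties, this includes the randomness of the ties. In both models distinct pairs are independent, and we call a pair live if it carries a live edge. We use two properties, where primes denote derivatives in $\lambda$:
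$$p'_\lambda(e)\ \ge\ \tfrac16\,p_\lambda(e)\,(1-p_\lambda(e)),\tag{C1}$$
$$p'_\lambda(e)\ \ge\ \tfrac{\eta}{6n}\,(1-p_\lambda(e)).\tag{C2}$$

Both are trivial if $p(e)=1$. Otherwise let $w=-\ln(1-p(e))$. Then $1-p_\lambda(e)$ equals $\exp(-\lambda w)$ times either $\exp(-\lambda\eta/n)$ or $1-\frac\eta n(1-2^{-\lambda})$. In both cases $p'_\lambda/(1-p_\lambda)\ge w+\eta/(6n)$ and $p_\lambda\le2w+\eta/n$, which gives (C1) and (C2). Property (C1) also holds for $\eta=0$, when no edges are added.

The expectation of any function $F$ of the live graph is multilinear in the probabilities. This gives Russo's formula:
$$\frac{d}{d\lambda}\mathbb E[F]=\sum_e p'_\lambda(e)\,\mathbb E\big[F(e\text{ live})-F(e\text{ dead})\big].\tag{1}$$

## 4. SENTINELS

We first find a small set whose cascade is almost always comparable to the largest one. Random edges then allow such a cascade to enter the large RR sets.

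THEOREM 2. *Assume (C1). There are a set $H$ of at most $h_0=O(\delta^{-1}\log^4n)$ users and a union $X$ of $O(\log n)$ intervals of total length at most $\delta$ with the following property. For every $\lambda\in[1,2]\setminus X$ there is a number $a\ge1$ such that, with probability at least $1-2n^{-3}$,*
$$\max_{v\in V}|I(\{v\})|<2a\qquad\text{and}\qquad|I(H)|\ge a/4.\tag{2}$$
*Algorithm 1 finds such a set with probability at least $1-n^{-3}$.*

Call the powers of two in $[1,n]$ *scales*, and let $\ell$ be their number. Set
$$\rho=\frac{\delta}{384\,\ell\ln n},\qquad\Delta=192\,\rho\ln n .$$

### 4.1 Electing the Sentinels

We couple all viralities by independent uniform variables $U_e\in(0,1)$. The pair $e$ is live at $\lambda$ when $U_e\le p_\lambda(e)$. Its *opening time* is the least such $\lambda\in[1,2]$, or $\infty$ if there is none.

DEFINITION 2 (Ranking of scale $a$). *Mark each user independently with probability $1-\exp(-1/a)$, and list the marked users in order of ID. Then repeat the following step while possible. Among the pairs with finite opening time that lead from an unlisted user to a listed user, take the earliest, breaking ties by ID, and append its unlisted user.*

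*A user $v$ beats a set $S$ if $v$ is listed, $v\notin S$, and no member of $S$ is listed before $v$.*

The ranking has the *prefix property*: for every $\lambda$, the users who reach a marked user at $\lambda$ form a prefix. Indeed, as long as some pair live at $\lambda$ enters the list, the chosen pair is live at $\lambda$.

**Algorithm 1: FindSentinels($\delta$)**

```
1  for each scale a do
2      H_a ← ∅;  C ← V
3      repeat ⌈5 log₂ n⌉ times, stopping if C = ∅
4          add ⌈8/ρ⌉ independent uniform samples from C to H_a
5          draw Θ((log n)/ρ) fresh rankings of scale a
6          remove from C every user who beats H_a
               in at most a ρ/2 fraction of these rankings
7  return H, the union of the sets H_a
```

The output has at most $h_0:=\ell\lceil5\log_2n\rceil\lceil8/\rho\rceil$ users. In the models of Section 3, at most $m+2n$ pairs have finite opening time in expectation, and the implicit ones can be drawn by geometric skips. A priority queue therefore generates a ranking in $\tilde O(m+n)$ expected time. The same bound holds for the whole algorithm.

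LEMMA 1. *With probability at least $1-n^{-3}$, for every scale $a$ and every user $v$, the probability that $v$ beats $H_a$ in a fresh ranking of scale $a$ is at most $\rho$.*

PROOF. Fix a scale. Call a test in line 6 wrong if it removes a user whose beating probability exceeds $\rho$, or keeps one whose beating probability is at most $\rho/4$. By Chernoff and union bounds, with a suitable constant in line 5, some test is wrong with probability at most $n^{-4}$. Enlarging $H_a$ only lowers beating probabilities. It thus suffices to show that $C$ becomes empty.

Let $r=\lceil8/\rho\rceil$, and draw $v_0,\dots,v_r$ independently from $C$. In any ranking, at most one of these draws beats the set of the other draws. By symmetry, $v_0$ beats $\{v_1,\dots,v_r\}$ with probability at most $1/(r+1)\le\rho/8$. By Markov's inequality, after line 4 the expected fraction of $C$ with beating probability above $\rho/4$ is at most $1/2$.

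Hence the probability that no test is wrong and $C$ ends nonempty is at most $n\cdot n^{-5}$. Summing $2n^{-4}$ over the scales proves the lemma. □

From now on, fix sets $H_a$ that satisfy Lemma 1.

### 4.2 A Sharp Threshold

The next lemma is the two-function inequality of O'Donnell, Saks, Schramm and Servedio (OSSS) [14]. We include their hybrid argument because our decision trees read real variables.

LEMMA 2 ([14]). *Let $F$ be a $\{0,1\}$-valued function of the live graph at $\lambda$. Let $g(U)\in\{0,1\}$ be computed by a decision tree that reads $U_e$ with probability $r_e$. Then*
$$\operatorname{Cov}(F,g)\le\sum_e r_e\,p_\lambda(e)(1-p_\lambda(e))\Pr[\text{flipping }e\text{ changes }F].$$

PROOF. Let $U'$ be an independent copy of $U$, and suppose the tree reads $e_1,\dots,e_t$ on input $U$. Let $U^j$ agree with $U$ on $e_{j+1},\dots,e_t$ and with $U'$ elsewhere. Resampling the unread variables preserves the law of $U$ and the value of $g$. Since also $U^t=U'$,
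$$\operatorname{Cov}(F,g)=\mathbb E\big[(g(U)-\tfrac12)(F(U^0)-F(U^t))\big]\le\tfrac12\,\mathbb E\sum_{j=1}^t|F(U^{j-1})-F(U^j)|.$$
Condition on the first $j-1$ answers, and suppose they lead the tree to read $e_j=e$. Then $U^{j-1}$ has the product law, and $U^j$ is obtained by resampling its coordinate $e$ independently. The $j$-th term therefore has conditional mean $2p_\lambda(e)(1-p_\lambda(e))\Pr[\text{flipping }e\text{ changes }F]$. Summing over $j$ gives the claim. □

Put $\psi_S=1-\exp(-|I(S)|/a)$. Given $U$, this is the probability that $S$ reaches a marked user.

LEMMA 3. *Let $S\supseteq H_a$, and let $F$ be the indicator of $|I(S)|\ge b$ for some $b$. At every $\lambda\in[1,2]$,*
$$\operatorname{Cov}(F,\psi_S)\le6\rho\,\frac{d}{d\lambda}\mathbb E[F].$$

PROOF. Fix the marks, and let $g$ indicate that $S$ reaches a marked user at $\lambda$. Compute $g$ by building the ranking. When a user in $S$ is listed, output 1. When any other user is listed, read the variables of all pairs entering that user. Output 0 once all marked users are listed and no pair live at $\lambda$ enters the list. This is correct by the prefix property.

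A pair entering $v$ is read only if $v$ beats $S$, and hence beats $H_a$. Averaged over the marks, each $r_e$ is therefore at most $\rho$. The average of $\operatorname{Cov}(F,g)$ is $\operatorname{Cov}(F,\psi_S)$. Since $F$ is increasing, Lemma 2, (C1) and (1) finish the proof. □

LEMMA 4. *Suppose some user $v$ has $\Pr[|I(\{v\})|\ge a]\ge n^{-4}$ at virality $\lambda_0$, where $a$ is a scale. Then $\Pr[|I(H_a)|<a/4]\le n^{-4}$ at every $\lambda\in[\lambda_0+2\Delta,2]$.*

PROOF. Let $S=H_a\cup\{v\}$. We first show that $\mathbb E[\psi_S]>1/2$ at $\lambda_0+\Delta$. Otherwise, by monotonicity, $\mathbb E[\psi_S]\le1/2$ on all of $[\lambda_0,\lambda_0+\Delta]$. Let $F$ indicate $|I(S)|\ge a$. On this interval,
$$\operatorname{Cov}(F,\psi_S)=\mathbb E\big[F(\psi_S-\mathbb E[\psi_S])\big]\ge\left(1-\tfrac1e-\tfrac12\right)\mathbb E[F]\ge\tfrac18\,\mathbb E[F].$$
By Lemma 3, $\ln\mathbb E[F]$ grows at rate at least $1/(48\rho)$. It starts at $-4\ln n$ or higher, so $\mathbb E[F]=1$ at $\lambda_0+\Delta$. This forces $\mathbb E[\psi_S]\ge1-1/e$, a contradiction.

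Now write $\psi=\psi_{H_a}$. If $v$ reaches a marked user and $H_a$ does not, then $v$ beats $H_a$ by the prefix property. Hence $\mathbb E[\psi]\ge1/2-\rho\ge3/8$ from $\lambda_0+\Delta$ on.

Let $F$ now indicate $|I(H_a)|\ge a/4$. When $F=0$ we have $\psi\le1/4$, so
$$\operatorname{Cov}(F,\psi)=\mathbb E\big[(1-F)(\mathbb E[\psi]-\psi)\big]\ge\tfrac18\,\mathbb E[1-F].$$
By Lemma 3, $\mathbb E[1-F]$ decays exponentially at rate at least $1/(48\rho)$. After a further $\Delta$ it is at most $n^{-4}$. □

PROOF OF THEOREM 2. For each scale $a$, let $\lambda_a$ be the least $\lambda\in[1,2]$ at which some user reaches at least $a$ users with probability at least $n^{-4}$. Put $\lambda_a=\infty$ if there is no such value. Let $X$ be the union of the intervals $[\lambda_a,\lambda_a+2\Delta)$ with $\lambda_a$ finite. Its length is at most $2\Delta\ell=\delta$.

For $\lambda\notin X$, take the largest scale $a$ with $\lambda_a\le\lambda$. It exists because $\lambda_1=1$. By maximality, each user reaches at least $2a$ users with probability less than $n^{-4}$. Since $\lambda\ge\lambda_a+2\Delta$, Lemma 4 applies. A union bound gives (2). □

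### 4.3 The RR Sets That Miss the Sentinels

DEFINITION 3. *The residual volume of $H$ is*
$$W(H)=\sum_{x\in V}\mathbb E\big[\,|R_x|\cdot\mathbf 1[R_x\cap H=\emptyset]\,\big].$$
*We write $W_\lambda(H)$ for its value under the probabilities $p_\lambda$.*

LEMMA 5. *Assume (C2). Let $\Phi$ be a monotone set function and $A=I(H)$. Then*
$$\frac{d}{d\lambda}\mathbb E[\Phi(A)]\ge\frac{\eta}{6n}\,\mathbb E\Big[\,|A|\sum_{u\in V}\big(\Phi(A\cup I(\{u\}))-\Phi(A)\big)\Big].$$

PROOF. The increment of a pair $e$ in (1) is nonnegative and independent of the state of $e$. By (C2), the derivative is therefore at least $\eta/(6n)$ times the expected sum of the increments of the dead pairs. Every pair $(y,u)$ with $y\in A$ and $u\notin A$ is dead, and making it live turns $A$ into $A\cup I(\{u\})$. The terms with $u\in A$ are zero. □

THEOREM 3. *Assume (C1) and (C2), and take $H$ and $X$ from Theorem 2. Then*
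$$\int_{[1,2]\setminus X}W_\lambda(H)\,d\lambda\le\frac{25\,n\ln n}{\eta}.$$
*Consequently, with probability at least $1-2\delta$ over either kind of smoothing, the smoothed network has $W(H)\le25n\ln n/(\eta\delta)$.*

PROOF. Apply Lemma 5 with $\Phi(A)=\ln|A|$. Under (2), the ratio $z=|I(\{u\})\setminus A|/|A|$ is at most 8, so $\ln(1+z)\ge z/4$. Counting the pairs $(u,x)$ in which $u$ reaches $x$ and $x\notin A$ gives
$$\sum_u|I(\{u\})\setminus A|=\sum_{x\notin A}|R_x|.$$
This quantity is at most $n^2$ and has mean $W_\lambda(H)$. Thus, for $\lambda\notin X$,
$$\frac{d}{d\lambda}\mathbb E[\ln|A|]\ge\frac{\eta}{24n}\Big(W_\lambda(H)-\frac2n\Big).$$
The function $\mathbb E[\ln|A|]$ is nondecreasing and lies in $[0,\ln n]$. Integration proves the first claim.

For random ties, $H$ and $X$ depend only on the family $p_\lambda$, and not on the ties actually drawn. So $W_\lambda(H)$ is the mean of $W(H)$ over the ties. The second claim follows in both models from $\Pr[\lambda\in X]\le\delta$ and Markov's inequality. □

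## 5. SENTINEL RR INDEX (SRR)

The index uses only the existence of $H$. Set
$$\gamma=\varepsilon/8,\qquad h=\lceil h_0\ln n\rceil,\qquad k_0=\lceil h/\gamma\rceil,\qquad L=\lceil108\gamma^{-3}\ln n\rceil .$$

### 5.1 SRR Index Construction

**Algorithm 2: BuildSRR**

```
1  for each user x, draw L independent RR sets with root x
2  P ← ∅
3  repeat h times
4      add to P the user whose remaining RR sets
           have the largest total size (ties by ID)
5      replace every RR set containing that user by a flag
6  store P and, for each root, its L sets or flags in order
```

All $nL$ sets are drawn independently. Each takes $O(m+n)$ expected time, and lines 3–5 take $\tilde O(n^2)$ time with counters.

LEMMA 6. *If $|H|\le h_0$, the expected total size of the stored sets is at most $L(W(H)+n)$.*

PROOF. Let $\mathrm{vol}(S)$ be the total size of the sampled sets that miss $S$. The sets that miss $P$ but meet $H$ have total size at least $\mathrm{vol}(P)-\mathrm{vol}(H)$. Some member of $H$ lies in at least a $1/h_0$ share of this volume. So each step multiplies a positive excess $\mathrm{vol}(P)-\mathrm{vol}(H)$ by at most $1-1/h_0$. The excess starts at no more than $n^2L$ and ends at no more than $nL$. Finally, $\mathbb E[\mathrm{vol}(H)]=L\cdot W(H)$. □

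### 5.2 KB-TIM Query Processing

Let $\Gamma=6k\gamma^{-2}\ln n$, and let $F_\theta(S)$ count the sets among the first $\theta$ samples that meet $S$. A very relevant root may be drawn more than $L$ times. It is then made a seed, so its further RR sets are covered and need not be known.

**Algorithm 3: QuerySRR($Q$)**

```
1  for θ = ⌈Γ⌉, 2⌈Γ⌉, 4⌈Γ⌉, ... while θ ≤ 16Γn do
2      extend the sequence of weighted random roots to length θ;
           the i-th draw of x loads the i-th entry of x, if i ≤ L
3      B ← the roots drawn more than L times
4      if |B| > γk then return P
5      S ← P ∪ B; count flags and unloaded samples as covered
6      add users to S by greedy maximum coverage until |S| = k
7      if F_θ(S) ≥ 2Γ then return S
8  return P
```

Let $f^*=OPT/\phi_Q\ge1/n$. Let $\theta^*$ be the first value in the doubling sequence with $\theta^*f^*\ge8\Gamma$. Then $\theta^*f^*<16\Gamma$, so $\theta^*$ is within the range of line 1.

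LEMMA 7. *On any IC network, let $k\ge k_0$. With probability at least $1-2n^{1-k}$, Algorithm 3 stops at some $\theta\le\theta^*$ and returns a set $S$ with $f(S)\ge(1-1/e-4\gamma)f^*$.*

PROOF. For the analysis, restore the flagged sets and supply fresh RR sets for the draws beyond the $L$-th of a root. No set is used twice, so the samples are independent weighted RR sets. Every set unknown to the algorithm meets $P\cup B$. Hence the algorithm evaluates $F_\theta$ exactly on supersets of $P\cup B$.

By the Chernoff bound, for fixed $\theta$ and $S$ the inequality
$$|F_\theta(S)-\theta f(S)|\le\gamma\max\{\theta f(S),\Gamma\}\tag{3}$$
fails with probability at most $2\exp(-\gamma^2\Gamma/3)=2n^{-2k}$. There are at most $n$ values of $\theta$ and $n^k$ nonempty sets of size at most $k$. So (3) holds for all of them with probability at least $1-2n^{1-k}$. Assume this event. As it covers all sets, it does not matter that $P$ and $B$ depend on the samples.

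For $\theta\le\theta^*$, no set of at most $k$ users covers more than $18\Gamma$ samples. Any $\lceil\gamma k\rceil$ members of $B$ would cover more than $\gamma kL\ge18\Gamma$ samples. Hence $|B|<\gamma k$. Also $|P|\le\gamma k$, so line 6 makes at least $(1-2\gamma)k$ greedy steps.

Let $S^*$ be optimal. Each greedy step closes at least a $1/k$ fraction of any remaining gap to $F_\theta(S^*)$. Therefore
$$F_\theta(S)\ge\big(1-\exp(-1+2\gamma)\big)F_\theta(S^*)\ge(1-1/e-2\gamma)F_\theta(S^*).\tag{4}$$
At $\theta^*$, (3) gives $F_\theta(S^*)\ge7\Gamma$, and (4) gives $F_\theta(S)\ge2\Gamma$. The algorithm thus stops in line 7 by then.

When it stops, (3) and $F_\theta(S)\ge2\Gamma$ imply $\theta f^*\ge\theta f(S)\ge\Gamma$. The errors in (3) for $S$ and $S^*$ are then at most $\gamma\theta f^*$. Substituting them into (4) proves the lemma. □

PROOF OF THEOREM 1. Condition on the event of Theorem 3. Lemma 6 gives the index size and Lemma 7 gives the ratio. It remains to bound the query time.

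The set $P$ does not depend on the order of the $L$ sets of a root. So all entries of a root $x$ have the same expected stored size $s_x$, and $\sum_xs_x\le W(H)+n$ by Lemma 6. With hashing and buckets, greedy coverage takes expected time linear in its input. Since $\theta$ doubles, the stages up to $\theta^*$ have expected cost of order
$$\theta^*\sum_x\frac{\phi(x,Q)}{\phi_Q}(1+s_x)\le\frac{16\Gamma\,(W(H)+2n)}{OPT}.$$
This is the stated bound. Later stages cost $O(n^8)$ in total and are reached with probability at most $2n^{1-k}$. Their contribution is negligible because $k_0\ge16$. □

The approximation ratio holds on every network. Smoothing is used only to bound space and time.

## 6. ONLINE SAMPLING WITH TRUNCATION

Algorithm 2 can take quadratic time or more, because a search may run long before it meets a sentinel. Under background influence we can cut long searches short and treat them as covered. Online sampling then suffices.

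THEOREM 4. *Consider background influence, and let $d=1+\max_v\sum_up_2(u,v)$. Preprocessing the network in $\tilde O(m+n)$ expected time yields a set $H$, an integer $s$ and sampling tables for the edges, with the following property. Fix a query with $k\ge k_0$. With probability at least $1-3\delta-3n^{-3}$ over $\lambda$ and the preprocessing, online sampling returns a $(1-1/e-\varepsilon)$-approximate solution with probability at least $1-1/n$, in expected time $\tilde O(|Q.T|+dkn/(\eta\cdot OPT))$. The excluded values of $\lambda$ may depend on the query.*

PROOF. Compute $H$ by Algorithm 1. Simulate one cascade from $H$, let $Y$ be its size, and set
$$s=\left\lceil\frac{192\,h_0\,n\ln n}{\eta\delta\gamma\,Y}\right\rceil .$$
At query time, run Algorithm 3 with $P=H$, $B=\emptyset$ and fresh RR sets. Stop a search and flag its set when it meets $H$ or exceeds $s$ users.

Let $\sigma(\lambda)=\mathbb E[I^Q(H)]$. The function $\ln(\sigma+\phi_Q/n)$ is nondecreasing and rises by at most $2\ln n$. Hence, outside a set of viralities of measure $\delta$,
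$$\sigma'\le\frac{2\ln n}{\delta}\Big(\sigma+\frac{\phi_Q}{n}\Big)\le\frac{4\ln n}{\delta}\,OPT.\tag{5}$$
With the stated probability, Algorithm 1 succeeds, $\lambda\notin X$, the bound of Theorem 3 and (5) hold, and the simulation satisfies (2). The last fact gives $a/4\le Y\le2ah_0$. Therefore $as\ge96n\ln n/(\eta\delta\gamma)$ and $as=\tilde O(n/\eta)$.

*Ratio.* Let $Z=\sum_x\phi(x,Q)\Pr[\,|R_x|>s,\ R_x\cap H=\emptyset\,]$. Apply Lemma 5 with $\Phi(A)=\sum_{x\in A}\phi(x,Q)$. Its inner sum equals $\sum_{x\notin A}\phi(x,Q)|R_x|$, so (2) gives
$$\sigma'\ge\frac{\eta as}{24n}\,\big(Z-2\phi_Qn^{-3}\big).$$
Together with (5), this yields $Z\le(\gamma+2n^{-2})OPT\le2\gamma\cdot OPT$.

Truncation is equivalent to adding $H$ to every RR set with more than $s$ users. Let $\tilde f$ be the coverage probability for these modified sets. Then $\tilde f\ge f$, and $\tilde f(S)\le f(S)+2\gamma f^*$ whenever $S\supseteq H$. The proof of Lemma 7 applies to $\tilde f$, whose optimum is at least $f^*$. Hence $f(S)\ge(1-1/e-6\gamma)f^*$.

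*Time.* A search from $x$ expands at most $\min\{|R_x|,s\}$ users, and
$$\sum_x\mathbb E\big[\min\{|R_x|,s\}\big]\le W(H)+s\,\mathbb E[|I(H)|]\le W(H)+s(2ah_0+1)=\tilde O(n/\eta).$$
The live edges into a user can be drawn in $O(d\log n)$ expected time, by binary search in prefix sums of $-\ln(1-p)$ and by geometric skips for background edges. Edges of probability 1 are listed directly. Whether a user is expanded is independent of the edges entering that user. The calculation in the proof of Theorem 1 now gives the bound. □

## 7. A MATCHING LOWER BOUND

We use the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, through the following result of Abboud, Rubinstein and Williams.

LEMMA 8 ([1, Corollary 1.4]). *Assume SETH and fix $\xi>0$. No algorithm can preprocess $N$ vectors in $\{0,1\}^t$ in polynomial time and then, given a query vector, distinguish in time $O(N^{1-\xi})$ whether some inner product is at least $z$ or all are at most $z/g$. This holds for $t=N^{o(1)}$ and $g=2^{(\log N)^{1-o(1)}}$.*

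THEOREM 5. *Assume randomized SETH. Fix $\alpha\in(0,1)$, $\beta\ge0$, $c\ge0$ and $\zeta>0$. Consider background influence with $\eta=n^{-\beta}/8$, and queries with $0/1$ relevances, $k=\lceil\log^cn\rceil$ and $OPT\ge n^{1-\alpha}$. No index with polynomial preprocessing answers each such query with a constant approximation ratio, with probability $2/3$, in expected time $O(n^{\min\{1,\alpha+\beta\}-\zeta})$. This holds even if the index must work for only half of the viralities. For $\eta=0$, the same holds with time $O(n^{1-\zeta})$.*

For these queries, with constant $\varepsilon,\delta$ and $c\ge6$, Theorem 1 gives time $\tilde O(n^{\alpha+\beta})$ after reading the keywords. Its exponent is therefore optimal whenever $\alpha+\beta\le1$.

PROOF. Let $\mu=\min\{1,\alpha+\beta\}$, with $\mu=1$ if $\eta=0$. We may assume $\zeta<\mu$. Take an instance of Lemma 8. We may also assume $z\ge g$, since otherwise it suffices to compare the query with the union of the supports of the vectors.

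Let $n=\lceil N^{1/(\mu-\zeta/2)}\rceil$ and $b=\lceil n^{1-\alpha}\rceil$. For each coordinate, create a block of $b$ users, in which one *head* has edges to all the others. For each vector, create a *hub* with edges to the heads of its nonzero coordinates. All these edges have probability 1. Add isolated users to reach $n$ in total. Keyword $j$ gives relevance 1 to block $j$. A nonzero query vector becomes the query whose keywords are its nonzero coordinates. Then $|Q.T|=n^{o(1)}$ and $OPT\ge b$.

We bound the effect of background edges, each of which is live with probability at most $2\eta/n$. Through the original edges, a hub or head reaches at most $1+tb$ users, and any other user reaches no one else. Put
$$\kappa=\frac{2\eta}{n}(N+t+1)(1+tb)\le n^{-\zeta/2+o(1)}.$$
From a given user, one background edge followed by original edges reaches at most $2\eta+\kappa\le1/2$ users in expectation, counted with multiplicity. The expected number of relevant users among them is at most $\kappa$. A union bound over paths with distinct background edges shows that all paths using such edges add at most
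$$(1+tb)\sum_{j\ge0}2^{-j}\,\kappa=o(b)$$
to the targeted spread of any one seed.

Call a hub *good* if its inner product with the query exceeds $z/g$. Every user who is not a good hub has targeted spread at most $2bz/g$, at every virality. A seed set with no good hub thus has spread at most $2kbz/g=o(bz)$. If some inner product is at least $z$, then $OPT\ge bz$, and every constant-ratio solution contains a good hub. In the other case there is no good hub.

Checking the returned seeds takes $O(kt)$ time and decides the instance with one-sided error. We build $O(\log N)$ indexes at independent viralities and cut off each query at a constant multiple of its time bound. The error is then polynomially small and the query time is $N^{1-\Omega(1)}$, which contradicts Lemma 8. □

## 8. RELATED WORK

Kempe et al. [12] introduced the greedy framework for IM. Borgs et al. [4] and Tang et al. [18] developed RR sampling. Seddighin [16] and Zhang [19] obtained nearly linear time for every budget. Preprocessing for topic-dependent edge probabilities was studied in [2, 5]. The weighted sampling and the keyword decomposition that we use are from Li et al. [13], whose index keeps separate RR sets for each keyword. Peng [15] proved SETH-based lower bounds for dynamic IM.

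Stopping RR searches at sentinels is due to Guo et al. [9]. Reserving an $O(\varepsilon)$ fraction of the budget for seeds that only reduce sampling cost appears in [19]. The cost bound there falls in proportion to the number of sentinels. Theorem 3 shows that, after smoothing, polylogarithmically many well-chosen sentinels already leave a nearly linear total volume. Adding random edges to an arbitrary graph is a standard perturbation model [3].

Duminil-Copin, Raoufi and Tassion [7] used the OSSS inequality [14] to prove sharp phase transitions. Hutchcroft [10] combined its two-function form with random marks to control cluster volumes, and the first covariance estimate in Lemma 4 follows his argument. His decision tree explores everything connected to a mark. Its bound becomes weak once some vertex reaches a mark with constant probability, which is the case in the networks that matter here.

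Our tree stops at the first sentinel, and the sentinels are elected so that no variable is likely to be read. Sets that no outsider beats often are known in social choice as Condorcet winning sets [8] and stable committees [6, 11]. The existence statement in Lemma 1 and its symmetry argument come from that literature. The step added here is to hold the election over exploration orders, using one order that serves all viralities.

## 9. CONCLUSION

We showed that smoothing gives every directed IC network, with probability $1-2\delta$, a single nearly linear RR index for all keywords when $\eta$ is constant. For budgets above a polylogarithmic threshold, it answers a fixed KB-TIM query with ratio $1-1/e-\varepsilon$ in expected time $\tilde O(kn/(\eta\cdot OPT))$. For background influence and polylogarithmic budgets, this exponent is optimal under randomized SETH whenever it is at most one.

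The results are asymptotic. The threshold $k_0$ is far above the budgets used in practice, and we have run no experiments. We do not know whether the same guarantee is possible with exactly $k$ seeds when $k<k_0$.
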